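\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\La}{\Lambda}
\newcommand{\vp}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\pt}{\partial}
\newcommand{\df}{\,\mathrm d}
\newcommand{\Err}{\mathcal E}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\textbf{Lower and Upper Bounds for the Convergence Rate of the Shape Design Approximation of Degenerate Equations}}
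\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how fast the solution of a degenerate equation is approximated when a boundary layer of thickness $1/k$ is removed from a $C^2$ domain in $\R^N$, $N\ge2$. The principal matrix is symmetric and lies between $\La w$ and $\La^{-1}w$. For $w=\dist(\cdot,\pt\Om)^\alpha$ with $0<\alpha<1$, we show that the squared energy error is $O(k^{-\theta(1-\alpha)})$, where $\theta=2\La/(1+\La^2)$. Our main result is a construction of scalar coefficients which shows that, for every $\La$, no larger factor than $\theta$ works for all $\alpha$. For weights such as $\dist\cdot\log^2(1/\dist)$, the corresponding exponent is attained by a single equation. The same bounds hold for the parabolic equation with initial data of finite energy. As an application, we find the worst exponent over all $A_{1+2/N}$-weights with a given large constant $K$, up to factors depending on the domain: it is $\La/K$ for $N=2$ and $\La/\sqrt K$ for $N\ge3$.
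\end{abstract}

\section{Introduction}

Degenerate equations in divergence form are commonly studied in Sobolev spaces with Muckenhoupt weights, following \cite{FKS}. Recall that, for $p\in(1,\infty)$, a weight $w$ on $\R^N$ is an $A_p$-weight if
\begin{equation*}
[w]_{A_p}=\sup_{I}\Big(\frac1{|I|}\int_I w\df x\Big)\Big(\frac1{|I|}\int_I w^{-\frac1{p-1}}\df x\Big)^{p-1}<\infty,
\end{equation*}
where $I$ runs over all cubes. Throughout, $\Om\subset\R^N$ is a bounded domain with $C^2$ boundary, $d=\dist(\cdot,\pt\Om)$, and $w\in C^1(\Om)\cap C(\overline\Om)$ is positive in $\Om$ and zero on $\pt\Om$. We fix $\La\in(0,1]$ and consider symmetric matrices $A$ with entries in $C^1(\Om)$ such that
\begin{equation}\label{ell}
\La w|\xi|^2\le A\xi\cdot\xi\le\La^{-1}w|\xi|^2\quad\text{in }\Om,\qquad \xi\in\R^N .
\end{equation}
We are concerned with the elliptic equation
\begin{equation}\label{E1}
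\begin{cases}-\Div(A\nabla\vp)=f&\text{in }\Om,\\ \vp=0&\text{on }\pt\Om,\end{cases}
\end{equation}
and with the parabolic equation
\begin{equation}\label{E2}
\begin{cases}\pt_t\vp-\Div(A\nabla\vp)=f&\text{in }Q=\Om\times(0,T),\\ \vp=0&\text{on }\pt\Om\times(0,T),\\ \vp(0)=\vp_0&\text{in }\Om.\end{cases}
\end{equation}

The shape design approximation of Guo, Yang and Zhong \cite{GYZ} replaces $\Om$ by domains $\Om_k$ with
\begin{equation}\label{Omk}
\{x\in\Om: d>\tfrac1k\}\subset\Om_k\subset\{x\in\Om: d>\tfrac1{k+1}\},
\end{equation}
on which the equations are no longer degenerate. For $w\in A_{1+2/N}$, they prove that the corresponding solutions $\vp_k$ converge to $\vp$ weakly in the energy space \cite[Theorems 3.1 and 3.2]{GYZ}. The method has also been used for other degenerate operators \cite{YG,YZ,YZh}. No rate is given in \cite{GYZ}, and we ask what the best rate is.

The closest quantitative work that we know is that of Davies \cite{Davies}, who derives the decay of the energy in a boundary layer from a Hardy inequality. For $w=d^\alpha$, his method bounds the squared energy error by $k^{-\La(1-\alpha)}$. In the uniformly elliptic case, he conjectured that the powers in his estimates are optimal \cite[Section 5]{Davies}. The number
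\begin{equation}\label{theta}
\theta=\frac{2\La}{1+\La^2},
\end{equation}
which exceeds $\La$ when $\La<1$, occurs in the work of Prause and Smirnov. Using holomorphic motions, they bound the integral means spectrum of $\La^{-1}$-quasiconformal self-maps of the disc at the point $2$ by $1-\theta$ \cite[Theorem 3.1]{PS}. This corresponds to non-degenerate equations in the plane. They do not give matching examples, and the companion bound for the dimension of quasicircles is not sharp for small distortion \cite{Ivrii}. That coefficients oscillating at all scales can concentrate the boundary flux is known from \cite{CFK,MM}.

In this study, we show that degeneracy makes the constant \eqref{theta} sharp. Let $N\ge2$, and let $w=d^\alpha$ near $\pt\Om$ with $0<\alpha<1$. Let $\gamma$ be the supremum of the exponents $\gamma'$ such that the squared energy error is $O(k^{-\gamma'})$ for all $A$ as in \eqref{ell} and all $f\in L^2(\Om)$. Theorems \ref{T-up} and \ref{T-low} give
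\begin{equation}\label{main}
\theta\le\frac{\gamma}{1-\alpha}\le\min\big\{C_0\theta,\ \theta+C_1(1-\alpha)^{1/4}\big\},
\end{equation}
where $C_0$ is absolute and $C_1$ depends only on $\La$. Thus $\gamma/(1-\alpha)\to\theta$ as $\alpha\to1$, for every $\La$. When $N=2$, all these weights belong to the class used in \cite{GYZ}. For $w=d\log^2(1/d)$, which lies outside that class, the squared error is always $O((\log k)^{-\theta})$, and we construct one equation for which it is $(\log k)^{-\theta+o(1)}$. The examples have scalar coefficients, and they work for every nonnegative $f\ne0$ and every choice of the domains \eqref{Omk}. We also determine the order of the worst exponent over the class $A_{1+2/N}$ in terms of $\La$ and the Muckenhoupt constant (Theorem \ref{T-Muck}).

The rest of the paper proceeds as follows. Section \ref{S2} fixes the solution spaces. Section \ref{S3} proves the upper bounds for the error. Section \ref{S4} contains the lower bounds. Section \ref{S5} treats general Muckenhoupt weights, and Section \ref{S6} gives concluding remarks.

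\section{Solution spaces}\label{S2}

As in \cite{GYZ}, $L^2(\Om;w)$ is the $L^2$ space of the measure $w\df x$, and $H_0^1(\Om;w)$ is the closure of $C_0^\infty(\Om)$ for the norm $(\int_\Om(u^2+|\nabla u|^2)w\df x)^{1/2}$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Om)$, and
\begin{equation*}
a(u,v)=\int_\Om A\nabla u\cdot\nabla v\df x,\qquad a(u)=a(u,u),\qquad E_u(r)=\int_{\{d<r\}}A\nabla u\cdot\nabla u\df x .
\end{equation*}
Sets such as $\{d<r\}$ are subsets of $\Om$, and functions on $\Om_k$ are extended by zero.

In Sections \ref{S2}--\ref{S4}, we assume that $N\ge2$ and that $w=W(d)$ near $\pt\Om$, where $W$ is a positive $C^1$ function with
\begin{equation}\label{W}
\lim_{r\to0}\frac{rW'(r)}{W(r)}=\alpha\in(0,1],\qquad V(r):=\int_0^r\frac{\df y}{W(y)}<\infty .
\end{equation}
For $W=r^\alpha$ with $\alpha<1$, we have $V=r^{1-\alpha}/(1-\alpha)$. For $W=r\log^2(1/r)$, we have $\alpha=1$ and $V=1/\log(1/r)$. We define
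\begin{equation*}
\e(r)=\frac{rV'(r)}{V(r)}=\frac{r}{W(r)V(r)} .
\end{equation*}

\begin{lemma}\label{L-eps}
As $r\to0$, we have $\e(r)\to1-\alpha$ and $r\e'(r)/\e(r)\to0$. Moreover, $\e\le1$ near $0$.
\end{lemma}
\begin{proof}
The derivative $(r/W)'=(1-rW'/W)V'$ is integrable, so $r/W$ has a limit at $0$. This limit is zero because $1/W$ is integrable. L'H\^opital's rule gives $\e\to1-\alpha$, and then $r\e'/\e=1-rW'/W-\e\to0$. Finally, $W$ increases near $0$, so that $V\ge r/W$ there.
\end{proof}

Let $\nu=\nabla d$ near $\pt\Om$. For small $r_0$, the map $(x,r)\mapsto x+r\nu(x)$ is a $C^1$ diffeomorphism from $\pt\Om\times(0,r_0)$ onto $\{d<r_0\}$, with Jacobian $1+O(r)$. We set
\begin{equation*}
H_u(r)=\int_{\pt\Om}u(x+r\nu(x))^2\df S(x).
\end{equation*}

\begin{lemma}\label{L-trace}
For $u\in H_0^1(\Om;w)$ and $0<r<r_0$,
\begin{equation}\label{trace}
H_u(r)\le(1+Cr)\La^{-1}V(r)E_u(r),\qquad \int_{\{d<r\}}u^2\df x\le CrV(r)E_u(r).
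\end{equation}
Moreover, $\|u\|^2\le Ca(u)$. The constants depend only on $\Om$, $w$ and $\La$.
\end{lemma}
\begin{proof}
By density, we may take $u\in C_0^\infty(\Om)$. On each normal segment, the Cauchy--Schwarz inequality gives $u(r)^2\le V(r)\int_0^rW|\pt_\nu u|^2\df y$. Integration over $\pt\Om$ yields the first inequality, and a further integration in $r$ yields the second. The last one follows from the second and from the usual Poincar\'e inequality, applied to the product of $u$ and an interior cut-off function.
\end{proof}

Hence, for $f\in L^2(\Om)$, there is a unique weak solution of \eqref{E1}, that is, a function $\vp\in H_0^1(\Om;w)$ with $a(\vp,v)=(f,v)$ for all $v\in H_0^1(\Om;w)$. This covers the data $f\in L^2(\Om;w^{-1})$ of \cite{GYZ}. The solution on $\Om_k$ is $\vp_k=\Pi_k\vp$, where $\Pi_k$ is the $a$-orthogonal projection onto $H_0^1(\Om_k)$. Therefore the squared energy error
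\begin{equation*}
\Err_k=a(\vp-\vp_k)
\end{equation*}
satisfies
\begin{equation}\label{sandwich}
E_\vp\big(\tfrac1{k+1}\big)\le\Err_k\le a(\vp-v)\qquad\text{for all }v\in H_0^1(\Om_k).
\end{equation}

\section{Upper bounds for the approximation}\label{S3}

In this section, the constants depend only on $\Om$, $w$ and $\La$.

\subsection{Degenerate elliptic case}

We derive a differential inequality for the energy, in the spirit of \cite{PiS}. The energy is corrected by a boundary term, as in the monotonicity formula of Weiss \cite{Weiss}.

\begin{lemma}\label{L-layer}
The solution $\vp$ of \eqref{E1} satisfies $E_\vp(r)\le CV(r)^\theta\|f\|^2$ for all small $r$.
\end{lemma}
\begin{proof}
Write $E=E_\vp$, $H=H_\vp$ and $B=A/w$. The functions $E$ and $H$ are locally absolutely continuous. Since the eigenvalues of $B+B^{-1}$ are at most $\La+\La^{-1}=2/\theta$, we have
\begin{equation}\label{alg}
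\big((I+B)\xi\cdot\nu\big)^2=\big(B^{1/2}\xi\cdot(B^{-1/2}+B^{1/2})\nu\big)^2\le\Big(2+\frac2\theta\Big)B\xi\cdot\xi .
\end{equation}
Test \eqref{E1} with $\chi(d)\vp$, where the Lipschitz function $\chi$ approximates the indicator function of $(0,r)$. For almost every $r$, this gives
\begin{equation*}
E=W\int_{\{d=r\}}\vp\,B\nabla\vp\cdot\nu\df S+F,\qquad F=\int_{\{d<r\}}f\vp\df x .
\end{equation*}
We also have $\frac12H'=\int_{\{d=r\}}(1+O(r))\vp\,\nabla\vp\cdot\nu\df S$. Combining these identities with \eqref{alg}, we obtain
\begin{equation}\label{diff}
\begin{split}
E+\frac W2H'&\le(1+Cr)\Big[\Big(2+\frac2\theta\Big)WE'H\Big]^{1/2}+|F|\\
&\le\frac{VW}{\theta}E'+(1+Cr)\frac{1+\theta}{2}\,\frac HV+|F| .
\end{split}
\end{equation}
Define
\begin{equation*}
M=V^{-\theta}\Big(E-\frac{\theta H}{2V}\Big).
\end{equation*}
Since $\theta/(2\La)=1/(1+\La^2)<1$, \eqref{trace} shows that $cV^{-\theta}E\le M\le V^{-\theta}E$ on some interval $(0,r_1]$, with $c>0$. By \eqref{diff} and \eqref{trace},
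\begin{equation*}
WV^{1+\theta}M'=VWE'-\theta E-\frac\theta2WH'+\frac{\theta(1+\theta)}2\frac HV\ge-CrE-C\|f\|(rVE)^{1/2}.
\end{equation*}
By Lemma \ref{L-eps}, we may assume that $WV\ge r$ on $(0,r_1]$. Since $\theta\le1$, it follows that
\begin{equation*}
M'\ge-CM-Cr^{-1/2}\|f\|M^{1/2}\ge-Cr^{-1/2}(M+\|f\|^2).
\end{equation*}
Gronwall's inequality gives $M(r)\le C(M(r_1)+\|f\|^2)$ for $r\le r_1$. Finally, $M(r_1)\le Ca(\vp)\le C\|f\|^2$ by Lemma \ref{L-trace}.
\end{proof}

\begin{theorem}\label{T-up}
Assume \eqref{W}, let $A$ be symmetric and satisfy \eqref{ell}, and let $f\in L^2(\Om)$. Then, for all large $k$,
\begin{equation*}
\Err_k\le CV(1/k)^{\theta}\|f\|^2 .
\end{equation*}
\end{theorem}
\begin{proof}
Define $r_k$ by $V(r_k)=2V(1/k)$. Let $\chi=V(d)/V(1/k)-1$ on $\{1/k<d<r_k\}$, with $\chi=0$ for $d\le1/k$ and $\chi=1$ for $d\ge r_k$. Then $\chi\vp\in H_0^1(\Om_k)$. By \eqref{sandwich} and \eqref{trace},
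\begin{equation*}
\Err_k\le a((1-\chi)\vp)\le2E_\vp(r_k)+\frac{C}{V(1/k)^2}\int_{1/k}^{r_k}H_\vp V'\df r\le CE_\vp(r_k).
\end{equation*}
The result follows from Lemma \ref{L-layer}.
\end{proof}

\subsection{Degenerate parabolic case}

Let $\mathcal L$ be the self-adjoint operator in $L^2(\Om)$ associated with the form $a$ on $H_0^1(\Om;w)$. The passage to \eqref{E2} uses the standard projection and duality arguments of the Galerkin method \cite{Thomee}.

\begin{theorem}\label{T-par}
Let $w$ and $A$ be as in Theorem \ref{T-up}, let $\vp_0\in H_0^1(\Om;w)$, and let $f\in L^2(Q)$. Let $\vp$ solve \eqref{E2}, and let $\vp_k$ solve the same problem on $\Om_k$ with the restricted data. Then, for all large $k$,
\begin{equation}\label{par}
\sup_{0\le t\le T}\|\vp-\vp_k\|^2+\int_0^Ta(\vp-\vp_k)\df t\le CV(1/k)^\theta\big(a(\vp_0)+\|f\|_{L^2(Q)}^2\big).
\end{equation}
\end{theorem}
\begin{proof}
Theorem \ref{T-up} says that $a(v-\Pi_kv)\le\kappa\|\mathcal Lv\|^2$ with $\kappa=CV(1/k)^\theta$. For $v\in H_0^1(\Om;w)$ and $g\in L^2(\Om)$, we have $(v-\Pi_kv,g)=a(v-\Pi_kv,(I-\Pi_k)\mathcal L^{-1}g)$. Hence
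\begin{equation}\label{dual}
\|v-\Pi_kv\|^2\le\kappa\,a(v-\Pi_kv).
\end{equation}
Let $\psi_k$ solve the problem on $\Om_k$ with initial value $\Pi_k\vp_0$, and put $e=\vp-\psi_k$. Testing each equation with the time derivative of its solution, we see that the squared $L^2(Q)$ norms of $\pt_t\vp$, $\pt_t\psi_k$ and $\mathcal L\vp$ are at most $C(a(\vp_0)+\|f\|^2_{L^2(Q)})$.

We have $(\pt_te,v)+a(e,v)=0$ for $v\in H_0^1(\Om_k)$. Taking $v=\Pi_k\vp-\psi_k$ and using \eqref{dual}, we get
\begin{equation*}
\frac12\frac{\mathrm d}{\mathrm dt}\|e\|^2+a(e)=(\pt_te,\vp-\Pi_k\vp)+a(\vp-\Pi_k\vp)\le\kappa\|\pt_te\|\,\|\mathcal L\vp\|+\kappa\|\mathcal L\vp\|^2 .
\end{equation*}
Since $\|e(0)\|^2\le\kappa a(\vp_0)$, this proves \eqref{par} with $\psi_k$ in place of $\vp_k$. The difference $\psi_k-\vp_k$ solves the homogeneous equation on $\Om_k$, and the norm of its initial value is at most $\|e(0)\|$. The energy identity for this difference completes the proof.
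\end{proof}

\section{Lower bounds for the approximation}\label{S4}

In this section, we construct coefficients for which the convergence is slow (Theorem \ref{T-low}). We first bound every positive solution from below in terms of a test function and a divergence-free vector field, so that the equation never has to be solved. We then construct two families of such objects.

For small $\rho>0$, put $W_\rho(y)=\rho^{-1}V(\rho)W(\rho y)$. The corresponding functions $V$ and $\e$ are $V_\rho(y)=V(\rho y)/V(\rho)$ and $\e_\rho(y)=\e(\rho y)$. In this section, $W$, $V$ and $\e$ denote these rescaled functions whenever their argument is the variable $y$. We work in the strip $S=\R\times(0,1]$, with coordinates $(z,y)$, and set
\begin{equation}\label{tau}
\tau(y)=\log\frac1{V(y)},\qquad |\tau'|=\frac1{WV}=\frac{\e}{y},\qquad S_\lambda=\{(z,y)\in S:\tau(y)\le\lambda\}.
\end{equation}
Note that $\tau(1)=0$.

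\subsection{Test configurations}

\begin{definition}\label{D-test}
Let $L\ge1$ and $D,R>0$. A \textit{test configuration} with constants $(L,D,R)$ is a triple of functions $(b,\zeta,\Psi)$ on $S$ with the following properties, where $J=(-\pt_y\Psi,\pt_z\Psi)$ and $C$ is some constant.

i) The function $b$ is measurable with values in $[\La,\La^{-1}]$. The functions $\zeta\ge0$ and $\Psi$ are Lipschitz on each $S_\lambda$. Moreover, $\zeta=0$ for $|z|\ge L$, and $\zeta>0$ on $\supp J$.

ii) For every $y$, the function $\Psi(\cdot,y)$ is nondecreasing from $0$ to $1$, and
\begin{equation*}
\pt_z\Psi\le C\zeta^2/V(y),\qquad\int_\R\zeta^2\df z\le CV(y).
\end{equation*}

iii) For every $\lambda>0$,
\begin{equation*}
\iint_{S_\lambda}Wb|\nabla\zeta|^2\df z\df y\le D\lambda+C,\qquad\iint_{S_\lambda\cap\supp J}\frac{|J|^2}{Wb\zeta^2}\df z\df y\le R\lambda+C .
\end{equation*}
\end{definition}

The next lemma combines two classical tools: Picone's identity, and the use of unit flows as in Thomson's principle (see \cite[Chapter 2]{LP}).

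\begin{lemma}\label{L-transfer}
Suppose that for every small $\rho$ there is a test configuration with constants $(L,D,R)$ independent of $\rho$. Let $\gamma>2\sqrt{DR}$, and let $\mathcal B$ be a ball centred on $\pt\Om$. Then there is $b_{\mathcal B}\in C^1(\Om;[\La,\La^{-1}])$, equal to $1$ outside $\mathcal B$, with the following property. If $A$ satisfies \eqref{ell}, $A=wb_{\mathcal B}I$ in $\mathcal B\cap\Om$, and $f\in L^2(\Om)$ is nonnegative and nonzero, then there is $c>0$ such that the solution of \eqref{E1} satisfies
\begin{equation*}
E_\vp(r)\ge cV(r)^\gamma\qquad\text{for all small }r .
\end{equation*}
\end{lemma}
\begin{proof}
Fix $\sigma>0$ with $2(1+\sigma)^2\sqrt{DR}\le\gamma$. In this proof, the constants may depend on everything except $\lambda$ and $r$.

\textit{Step 1: The coefficient.} Choose coordinates in which $\mathcal B$ is centred at $0$ and $\Om$ is locally $\{x_N>\psi(x_1,\dots,x_{N-1})\}$, with $\psi(0)=0$ and $\nabla\psi(0)=0$. On $U=(-3L,3L)^{N-1}\times(0,2)$, define
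\begin{equation*}
\Phi(z,z',y)=\big(\rho z,\rho z',\rho y+\psi(\rho z,\rho z')\big).
\end{equation*}
Here $z'\in\R^{N-2}$, and this variable is omitted if $N=2$. We have $d\circ\Phi\le\rho y$. As $\rho\to0$, we have $\rho^{-1}\nabla\Phi\to I$ and $(d\circ\Phi)/(\rho y)\to1$ uniformly on $U$. By \eqref{W}, we can therefore fix $\rho$ such that $\overline{\Phi(U)}\subset\mathcal B$ and a constant multiple of the pull-back of the form $\int w|\nabla u|^2\df x$ has its matrix between $(1+\sigma)^{-1}W(y)I$ and $(1+\sigma)W(y)I$.

Take a test configuration for this $\rho$. We may assume that $b$ is smooth on $\R\times(0,2)$. Indeed, the density $W|\nabla\zeta|^2+|J|^2/(W\zeta^2)$ is bounded on each $S_\lambda$. Mollification with a partition of unity therefore gives a smooth function with values in $[\La,\La^{-1}]$ whose $L^1$ distance from $b$, with respect to this density, is at most $1$. This changes only the constant $C$ in iii).

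Let $b_{\mathcal B}\circ\Phi=b(z,y)$ on $U_0=[-2L,2L]^{N-1}\times(0,1]$, and interpolate to the value $1$ by a cut-off function, so that $b_{\mathcal B}=1$ outside $\Phi(U)$. After multiplication by the same constant, the pull-back $\widetilde A$ of $A$ satisfies
\begin{equation}\label{At}
(1+\sigma)^{-1}WbI\le\widetilde A\le(1+\sigma)WbI\qquad\text{on }U_0 .
\end{equation}

\textit{Step 2: A logarithmic estimate.} Let $u$ solve \eqref{E1} with right-hand side $\min\{f,1\}$. By interior regularity and the maximum principle \cite[Chapter 8]{GT}, we have $u\in C^1(\Om)$ and $0<u\le\vp$. Thus $v=u\circ\Phi$ is a positive supersolution for $\widetilde A$.

Choose a smooth function $\chi_0(z')$, supported in $[-2,2]^{N-2}$ and equal to $1$ on $[0,1]^{N-2}$, with $\int\chi_0^2\df z'\le1+\sigma$. For $\lambda>1$, put
\begin{equation*}
\chi(y)=\min\{\tau,\ 1,\ (\lambda+1-\tau)_+\},\qquad \xi=\chi_0\chi\zeta ,
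\end{equation*}
with $\xi=0$ for $y>1$. Then $\xi$ is Lipschitz and has compact support in $U$. By \eqref{tau}, $\int_0^1WV(1+\chi'^2)\df y\le C$. Hence ii), iii) and \eqref{At} give
\begin{equation*}
\int_U\widetilde A\nabla\xi\cdot\nabla\xi\le(1+\sigma)^3D\lambda+C .
\end{equation*}
The inequality $\int_U\widetilde A\nabla v\cdot\nabla(\xi^2/v)\ge0$ can be rewritten as
\begin{equation}\label{picone}
\int_U\widetilde A(\xi\nabla\log v-\nabla\xi)\cdot(\xi\nabla\log v-\nabla\xi)\le\int_U\widetilde A\nabla\xi\cdot\nabla\xi .
\end{equation}

\textit{Step 3: Integration along the flow.} Let $G$ be the set where $(z,y)\in\supp J$, $z'\in[0,1]^{N-2}$ and $1\le\tau\le\lambda$. The function $g=\log(v/\zeta)$ is Lipschitz near $G$, and $\xi\nabla\log v-\nabla\xi=\zeta\nabla g$ almost everywhere on $G$. We regard $J$ as a field in $\R^N$ with zero $z'$-components. By the Cauchy--Schwarz inequality, \eqref{picone}, \eqref{At} and iii),
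\begin{equation*}
\Big|\int_GJ\cdot\nabla g\Big|\le\big((1+\sigma)^3D\lambda+C\big)^{1/2}\big((1+\sigma)R\lambda+C\big)^{1/2}\le\frac{\gamma\lambda}2+C .
\end{equation*}
Let $\omega_\lambda$ be the probability measure $\pt_z\Psi\df z\df z'$ on the level $\{\tau=\lambda,\ z'\in[0,1]^{N-2}\}$. Since $\Div J=0$, the divergence theorem, justified by mollifying $\Psi$, gives
\begin{equation*}
\int_GJ\cdot\nabla g=\int g\df\omega_1-\int g\df\omega_\lambda .
\end{equation*}
Consequently, $\int2g\df\omega_\lambda\ge-\gamma\lambda-C$. Let $y$ be defined by $\tau(y)=\lambda$. By ii) and Jensen's inequality,
\begin{equation}\label{jensen}
\frac1{V(y)}\int_{(-3L,3L)^{N-1}}v(z,z',y)^2\df z\df z'\ge c\int e^{2g}\df\omega_\lambda\ge ce^{-\gamma\lambda}.
\end{equation}

Finally, $v\le\vp\circ\Phi$. The Cauchy--Schwarz inequality on vertical segments, as in Lemma \ref{L-trace}, bounds the left side of \eqref{jensen} by $CE_\vp(\rho y)$. With $r=\rho y$, we have $e^{-\lambda}=V(r)/V(\rho)$, and the lemma follows.
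\end{proof}

\subsection{Construction and estimation}

The first construction imitates the case of equality in Lemma \ref{L-layer}. There the coefficient takes only the values $\La$ and $\La^{-1}$, and in each phase the normal flux is a fixed multiple of $\vp/V$. To maintain this relation, flux must repeatedly be moved sideways from one phase to the other. When $\e$ is small, $V$ changes little over many spatial scales, and these transfers cost little. The recursive product below is of the kind used to construct singular measures, as in \cite{Kahane}.

\begin{lemma}\label{L-sharp}
There are $\delta_0\in(0,\frac12]$ and $C_1>0$, depending only on $\La$, with the following property. If $(1-\alpha)^{1/4}<\delta\le\delta_0$, then for every small $\rho$ there is a test configuration with
\begin{equation*}
L=2,\qquad 4D=R=\theta+C_1\delta .
\end{equation*}
\end{lemma}
\begin{proof}
In this proof, $C$ depends only on $\La$. Put
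\begin{equation*}
s=\frac{1-\La^2}{1+\La^2},\qquad \eta=\frac{(1-s)\delta}4 ,
\end{equation*}
so that $\sqrt{1-s^2}=\theta$ and $\sqrt{(1+s)/(1-s)}=\La^{-1}$.

\textit{Step 1: The scales.} By Lemma \ref{L-eps}, for small $\rho$ we have $\e\le\delta^4$ and $|y\e'/\e|\le\frac12$ on $(0,1]$. For $n\ge0$, define $y_n$ by $\tau(y_n)=n\delta$, and put $\e_n=\e(y_n)$. Integrating the bound for $\e'/\e$, and then \eqref{tau}, we find
\begin{equation}\label{slow}
\frac{\e_n}{\e(y)}\le\max\Big\{\frac y{y_n},\frac{y_n}y\Big\}^{1/2},\qquad|\tau(y)-n\delta|\le2\e_n\max\Big\{\frac y{y_n},\frac{y_n}y\Big\}^{1/2}.
\end{equation}
The choice $y=y_{n-1}$ gives
\begin{equation}\label{sep}
\frac{y_n}{y_{n-1}}\le\frac{4\e_n^2}{\delta^2}\le\e_n\le\frac1{16}\qquad(n\ge1).
\end{equation}
Let $\ell_n$ be the power of $2$ in $(y_n/2,y_n]$. We call the dyadic subintervals of $[0,1]$ of length $\ell_n$ the $n$-cells.

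\textit{Step 2: The recursion.} For $q,z\in[0,1]$, let
\begin{equation*}
F_q(z)=s\,\sgn(q-z)\min\{1,\ \eta^{-1}\dist(z,\{0,q,1\})\}.
\end{equation*}
This function vanishes at $0$ and $1$, is $\eta^{-1}$-Lipschitz, and depends continuously on $q$. Moreover, $|F_q|\le s$, with equality outside a set of measure at most $4\eta$.

We construct functions $Z_n$ on $[0,1]$ which on each $n$-cell are a rescaled copy of some $F_q$. Starting from $Z_{-1}=0$ and $P_{-1}=1$, we put
\begin{equation*}
P_{n+1}=(1+\delta Z_n)P_n,\qquad j_n=(1+Z_n)P_n\qquad(n\ge-1),
\end{equation*}
and we require that
\begin{equation}\label{match}
\int_Ij_n\df z=\int_Ij_{n-1}\df z\qquad\text{for every $n$-cell }I,\quad n\ge0 .
\end{equation}
Suppose that $Z_m$ has been chosen for $m<n$. By \eqref{sep},
\begin{equation}\label{logP}
|(\log P_n)'|\le\sum_{0\le m<n}\frac{2\delta}{\eta\ell_m}\le\frac{C\e_n}{y_n}.
\end{equation}
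If $\delta_0$ is small, it follows that $\max_IP_n\le2\min_IP_n$ on every $n$-cell $I$. Condition \eqref{match} reads $\int_IZ_nP_n=\int_I(j_{n-1}-P_n)$, and
\begin{equation}\label{room}
|j_{n-1}-P_n|=\frac{(1-\delta)|Z_{n-1}|}{1+\delta Z_{n-1}}P_n\le\frac{s(1-\delta)}{1-s\delta}P_n\le s(1-4\eta)P_n .
\end{equation}
For $q=1$, the rescaled profile is nonnegative and equals $s$ outside a fraction $2\eta$ of $I$. Hence $\int_IZ_nP_n\ge s(1-4\eta)\int_IP_n$ for this choice. In the same way, $q=0$ gives $\int_IZ_nP_n\le-s(1-4\eta)\int_IP_n$. By the intermediate value theorem, some $q=q(I)$ gives \eqref{match}.

By \eqref{match}, $\int_0^1j_n=1$ for all $n$. Since $P_{n+1}=(1-\delta)P_n+\delta j_n$, we also have $\int_0^1P_n=1$, and so $\int_0^1Z_nP_n=0$. The integral of $P_n$ over the set $\{|Z_n|\ne s\}$ is at most $8\eta\le2\delta$. Therefore
\begin{equation}\label{key}
\int_0^1\sqrt{1-Z_n^2}\,(1\pm Z_n)P_n\df z\le\theta+4\delta .
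\end{equation}

\textit{Step 3: The configuration.} In the $n$th layer $[0,1]\times(y_{n+1},y_n]$, write $\mu=\tau(y)-n\delta\in[0,\delta)$, and define
\begin{equation*}
b=\sqrt{\frac{1+Z_n}{1-Z_n}},\qquad P=(1+\mu Z_n)P_n,\qquad\zeta=\sqrt{VP},\qquad j=j_n+\Big(\frac{2y}{y_n}-1\Big)_+(j_{n-1}-j_n).
\end{equation*}
For $z\notin[0,1]$, let $b=1$, $j=0$ and $\zeta=\sqrt V(1-\delta^{-1}\dist(z,[0,1]))_+$. Finally, let $\Psi(z,y)=\int_{-\infty}^zj(\cdot,y)$.

The functions $P$ and $j$ are continuous across the levels $y_n$. Also, $P=1$ at $z=0$ and $z=1$, and $\int_0^1P\df z=1$. By \eqref{room}, $j_{n-1}$, $j_n$ and $j$ lie between $0$ and $2P_n\le4P$ in the $n$th layer. Thus i) and ii) of Definition \ref{D-test} hold.

\textit{Step 4: The energy of $\zeta$.} In the $n$th layer,
\begin{equation*}
\pt_\tau\log\zeta^2=-1+\frac{Z_n}{1+\mu Z_n}=-(1-Z_n)+O(\delta),\qquad b(1-Z_n)^2=\sqrt{1-Z_n^2}\,(1-Z_n).
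\end{equation*}
By \eqref{tau} and \eqref{key}, the vertical derivative contributes
\begin{equation*}
\iint Wb|\pt_y\zeta|^2\df z\df y=\frac14\iint bP\,(\pt_\tau\log\zeta^2)^2\df z\df\tau\le\frac\delta4(\theta+C\delta)
\end{equation*}
in this layer. For the horizontal derivative, \eqref{logP} and \eqref{slow} give
\begin{equation*}
|\pt_z\log P|\le\frac{C\e_n}{y_n}+\frac{2\mu}{\eta\ell_n}\le\frac{C\e_n}{\delta\sqrt{yy_n}},\qquad WV=\frac y{\e}\le\frac{\sqrt{yy_n}}{\e_n}.
\end{equation*}
Hence its contribution in the same layer is
\begin{equation*}
\frac14\iint WVbP\,(\pt_z\log P)^2\df z\df y\le\frac{C\e_n}{\delta^2}\int_0^{y_n}\frac{\df y}{\sqrt{yy_n}}\le C\delta^2 .
\end{equation*}
The part of $S_\lambda$ with $z\notin[0,1]$ contributes at most $\delta\lambda/2+2\delta^{-1}\int_0^1WV\df y$, and the last integral is finite. Since $S_\lambda$ meets at most $\lambda/\delta+1$ layers, the first inequality in iii) holds with $4D=\theta+C\delta$.

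\textit{Step 5: The energy of $J$.} By \eqref{tau}, the second integral in iii) equals $\iint|J|^2(bP)^{-1}\df z\df\tau$, taken over $0\le z\le1$. For $y_{n+1}<y<y_n/2$, we have $J=(0,j_n)$, and \eqref{key} gives
\begin{equation*}
\int_0^1\frac{|J|^2}{bP}\df z\le\frac1{1-\delta}\int_0^1\sqrt{1-Z_n^2}\,(1+Z_n)P_n\df z\le\theta+C\delta .
\end{equation*}
For $y_n/2<y<y_n$, we have $\pt_y\Psi=2y_n^{-1}\int_0^z(j_{n-1}-j_n)$. By \eqref{match}, only the $n$-cell containing $z$ contributes to this integral, so that $|J|\le CP_n$. The corresponding interval of $\tau$ has length at most $\delta^4\log2$. Each layer therefore contributes at most $\delta(\theta+C\delta)+C\delta^4$. This gives the second inequality in iii) with $R=\theta+C\delta$.
\end{proof}

The second construction loses an absolute factor, but it works for every $\alpha<1$. It directs the flux to a Cantor set through a region of high conductivity.

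\begin{lemma}\label{L-cantor}
There is an absolute constant $C_0\ge1$ with the following property. If $\alpha<1$, then for every small $\rho$ there is a test configuration with $L=1+e^{1/(1-\alpha)}$ and $2D=2R=C_0\La$.
\end{lemma}
\begin{proof}
In this proof, $C$ is absolute. Put $\beta=1-\alpha$. For small $\rho$, we have $\beta/2\le\e\le\min\{1,2\beta\}$ on $(0,1]$. The integers $m_n=\lfloor\log_2(1/V(2^{-n}))\rfloor$, formed with the rescaled function $V$, then satisfy $m_0=0$ and $m_n-m_{n-1}\in\{0,1\}$.

Let $\mathcal C$ be the set of sums $\sum_{n\ge1}z_n2^{-n}$ with $z_n\in\{0,1\}$, where $z_n=0$ whenever $m_n>m_{n-1}$. Let $\omega$ be the law of this sum when the remaining digits are independent and uniformly distributed. There are $2^{n-m_n}$ equally likely choices of the first $n$ digits, and they correspond to distinct dyadic intervals of length $2^{-n}$. Hence, for $0<y\le1$,
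\begin{equation}\label{cantor}
\omega([z-y,z+y])\le\frac{Cy}{V(y)},\qquad\big|\{z:\dist(z,\mathcal C)\le y\}\big|\le CV(y).
\end{equation}
Let $b=\La^{-1}$ on $G=\{(z,y)\in S:\dist(z,\mathcal C)\le y\}$, and let $b=\La$ elsewhere. Let $\phi$ be the distribution function of the uniform law on $[-1,1]$, and define
\begin{equation*}
\zeta=\Big(1-\beta\log^+\frac{\dist(z,\mathcal C)}y\Big)_+,\qquad\Psi=\int\phi\Big(\frac{z-x}y\Big)\df\omega(x).
\end{equation*}

The field $J$ is supported in $G$, where $\zeta=1$. By \eqref{cantor}, $|\pt_y\Psi|\le\pt_z\Psi\le C/V$. Since $\int\pt_z\Psi\df z=1$, we obtain
\begin{equation*}
\iint_{S_\lambda\cap G}\frac{|J|^2}{Wb\zeta^2}\df z\df y\le C\La\int_{\{\tau\le\lambda\}}\frac{\df y}{WV}=C\La\lambda .
\end{equation*}
Next, $\nabla\zeta=0$ almost everywhere in $G$, and $|\nabla\zeta|^2\le2\beta^2/y^2$ elsewhere. For $y\le e^{-1/\beta}$, the support of $\zeta(\cdot,y)$ has measure at most $CV(e^{1/\beta}y)\le Ce^2V(y)$. The part of $\iint_{S_\lambda}Wb|\nabla\zeta|^2$ with $y\le e^{-1/\beta}$ is therefore at most
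\begin{equation*}
C\La\beta^2\int_{\{\tau\le\lambda\}}\frac{WV}{y^2}\df y=C\La\int_0^\lambda\frac{\beta^2}{\e^2}\df\tau\le4C\La\lambda .
\end{equation*}
The remaining part is bounded independently of $\lambda$. This proves iii), and the same estimates give i) and ii).
\end{proof}

\subsection{The approximation error}

We can now state the main result.

\begin{theorem}\label{T-low}
Let $N\ge2$ and $\La\in(0,1]$, and assume \eqref{W}. Put
\begin{equation*}
\overline\theta=\min\big\{C_0\theta,\ \theta+C_1(1-\alpha)^{1/4}\big\},
\end{equation*}
where $C_0$ is a suitable absolute constant and $C_1$ depends only on $\La$. Then there is $b\in C^1(\Om;[\La,\La^{-1}])$ with the following property. For $A=wbI$, every nonnegative nonzero $f\in L^2(\Om)$, and every choice of the domains \eqref{Omk},
\begin{equation}\label{low}
\liminf_{k\to\infty}V(1/k)^{-\gamma}\Err_k>0\qquad\text{for all }\gamma>\overline\theta .
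\end{equation}
For suitable data $\vp_0\in H_0^1(\Om;w)$ and $f\in L^2(Q)$, the same lower bound holds for the left side of \eqref{par}.
\end{theorem}
\begin{proof}
Enlarge $C_1$ so that $C_1\delta_0\ge C_0$. If $(1-\alpha)^{1/4}\ge\delta_0$, then $\overline\theta=C_0\theta\ge C_0\La$, and Lemma \ref{L-cantor} applies. If $\alpha=1$, then $\overline\theta=\theta$, and Lemma \ref{L-sharp} applies with arbitrarily small $\delta$. In the remaining case, both lemmas apply. Thus, for each $m\ge1$, the hypothesis of Lemma \ref{L-transfer} holds with $\gamma=\overline\theta+1/m$.

Since $N\ge2$, we can choose disjoint balls $\mathcal B_m$ centred on $\pt\Om$, with radii tending to zero. Let $b=\prod_mb_{\mathcal B_m}$, where $b_{\mathcal B_m}$ corresponds to the exponent $\overline\theta+1/m$. The product is locally finite in $\Om$, so $b\in C^1(\Om;[\La,\La^{-1}])$. By Lemma \ref{L-transfer}, for every $\gamma>\overline\theta$ we have $E_\vp(r)\ge c_\gamma V(r)^\gamma$ for small $r$. Now \eqref{low} follows from \eqref{sandwich}, because $\e\le1$ implies $V(\frac1{k+1})\ge\frac12V(\frac1k)$ for large $k$.

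For the parabolic equation, take $f$ as above, independent of time, and let $\vp_0$ be the solution of \eqref{E1}. Then $\vp(t)=\vp_0$, and the left side of \eqref{par} is at least $TE_{\vp_0}(\frac1{k+1})$.
\end{proof}

Theorems \ref{T-up} and \ref{T-low} give \eqref{main}. They also have the following consequences.

\begin{corollary}
Let $N\ge2$ and $\La\in(0,1]$.

(i) Let $\theta'>\theta$. For every $\alpha<1$ close enough to $1$, and $w=d^\alpha$ near $\pt\Om$, there is a scalar matrix $A$ satisfying \eqref{ell} such that $k^{\theta'(1-\alpha)}\Err_k\to\infty$ for all nonnegative nonzero $f\in L^2(\Om)$.

(ii) If \eqref{W} holds with $\alpha=1$, there is a scalar matrix $A$ satisfying \eqref{ell} such that, for all nonnegative nonzero $f\in L^2(\Om)$,
\begin{equation*}
\lim_{k\to\infty}\frac{\log\Err_k}{\log V(1/k)}=\frac{2\La}{1+\La^2}.
\end{equation*}
\end{corollary}

\section{Application to Muckenhoupt weights}\label{S5}

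In this section, we drop \eqref{W}, allow any $N\ge1$, and put $p=1+\frac2N$. We consider all weights $w$ as in the Introduction that extend to $\R^N$ with $[w]_{A_p}\le K$. Let $\gamma_N(K,\La)$ be the supremum of the $\gamma\ge0$ such that $\Err_k=O(k^{-\gamma})$ for all these weights, all symmetric $A$ satisfying \eqref{ell}, all domains \eqref{Omk}, and all weak solutions of \eqref{E1} with $f\in L^2(\Om;w^{-1})$.

\begin{theorem}\label{T-Muck}
There are positive constants $c$, $C$ and $K_0$, depending only on $\Om$, such that for all $K\ge K_0$ and $\La\in(0,1]$,
\begin{equation*}
\gamma_1(K,\La)=0,\qquad\frac{c\La}{K}\le\gamma_2(K,\La)\le\frac{C\La}K,\qquad\frac{c\La}{\sqrt K}\le\gamma_N(K,\La)\le\frac{C\La}{\sqrt K}\quad(N\ge3).
\end{equation*}
\end{theorem}
\begin{proof}
Steps 1 and 2 combine known weighted estimates with the argument of Davies \cite{Davies}. Step 3 shows that the resulting order cannot be improved.

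\textit{Step 1: A Hardy inequality for $N\ge2$.} Let $\mathcal M$ be the Hardy--Littlewood maximal operator. For $x\in\Om$, a fixed fraction of the ball of radius $2d(x)$ about $x$ lies outside $\Om$. Hence every $u\in C_0^\infty(\Om)$ satisfies the pointwise Hardy inequality $|u|\le Cd\,\mathcal M|\nabla u|$; see \cite{Hajlasz} or \cite[Lemma 7.16]{GT}.

For $N=2$, we use Buckley's estimate $\|\mathcal Mg\|_{L^2(w)}\le C[w]_{A_2}\|g\|_{L^2(w)}$ from \cite{Buckley}. For $N\ge3$, we have $p<2$, and we use the weak type estimate \cite{Muck,Buckley}
\begin{equation*}
\int_{\{\mathcal Mg>t\}}w\df x\le C[w]_{A_p}t^{-p}\int|g|^pw\df x .
\end{equation*}
We apply it at the level $t/2$ to $g\mathbf 1_{\{|g|>t/2\}}$ and integrate against $2t\df t$. This gives $\int(\mathcal Mg)^2w\le CK\int g^2w$. In both cases,
\begin{equation}\label{hardy}
\|u/d\|_{L^2(\Om;w)}\le h\|\nabla u\|_{L^2(\Om;w)}\qquad\text{for }u\in H_0^1(\Om;w),
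\end{equation}
where $h=CK\ge1$ if $N=2$, and $h=C\sqrt K\ge1$ if $N\ge3$.

\textit{Step 2: The rate for $N\ge2$.} Let $m=\max\{d,2/k\}^{-\La/(2h)}$. Testing \eqref{E1} with $m^2\vp$ gives
\begin{equation*}
a(m\vp)=\int_\Om fm^2\vp\df x+\int_\Om\vp^2A\nabla m\cdot\nabla m\df x .
\end{equation*}
By \eqref{ell} and \eqref{hardy}, the last term is at most $\frac14a(m\vp)$. The function $md$ is bounded uniformly in $k$, so the first term on the right is at most $C\|f\|_{L^2(\Om;w^{-1})}\|m\vp/d\|_{L^2(\Om;w)}$. It follows that $a(m\vp)$ is bounded uniformly in $k$. Using \eqref{hardy} again, we get
\begin{equation*}
\int_{\{d<2/k\}}\Big(|\nabla\vp|^2+\frac{\vp^2}{d^2}\Big)w\df x=O(k^{-\La/h}).
\end{equation*}
The choice $v=\min\{1,(kd-1)_+\}\vp$ in \eqref{sandwich} yields $\gamma_N(K,\La)\ge\La/h$.

\textit{Step 3: The examples.} Let $\tilde d\in C^1(\Om)$ be positive and equal to $d$ near $\pt\Om$, and put $\tilde d=\min\{1,d\}$ outside $\Om$. For $0<\alpha<\min\{1,2/N\}$, we claim that
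\begin{equation}\label{Ap}
[\tilde d^{\,\alpha}]_{A_p}\le C_\Om(1-\alpha N/2)^{-2/N}.
\end{equation}
Let $I$ be a cube of side $\ell$. If $\ell\le1$ and $\dist(I,\pt\Om)\le\ell$, then $\tilde d\le C\ell$ on $I$ and $|I\cap\{\tilde d<t\}|\le Ct\ell^{N-1}$. Hence the mean of $\tilde d^{-\alpha N/2}$ over $I$ is at most $C\ell^{-\alpha N/2}/(1-\alpha N/2)$. If $\ell>1$, the bounds for $\tilde d$ and for this mean hold with $\ell$ replaced by $1$. On the other cubes, $\tilde d$ is comparable to a constant. This proves \eqref{Ap}. We now fix a nonnegative nonzero $f\in C_0^\infty(\Om)$.

For $N=1$, take $A=w=\tilde d^{\,\alpha}$. By \eqref{Ap}, $[w]_{A_3}\le4C_\Om$ for all $\alpha<1$. Near an endpoint, $w\vp'$ is constant. This constant is not zero, because $\vp$ is positive in $\Om$ and vanishes at the endpoint. By \eqref{sandwich}, $\Err_k\ge c_\alpha k^{-(1-\alpha)}$. Letting $\alpha\to1$, we get $\gamma_1=0$.

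For $N=2$ and $K\ge2C_\Om$, take $w=\tilde d^{\,\alpha}$ with $1-\alpha=C_\Om/K$. Then $[w]_{A_2}\le K$, and Theorem \ref{T-low} gives
\begin{equation*}
\gamma_2\le C_0\theta(1-\alpha)\le2C_0C_\Om\La/K .
\end{equation*}

For $N\ge3$, take $\alpha=1/N$, so that $[\tilde d^{\,\alpha}]_{A_p}\le2C_\Om$. Let $K_1=K/(2C_\Om)\ge2$ and $\La_1=\La K_1^{-1/2}$. Let $b$ be given by Theorem \ref{T-low} for the weight $\tilde d^{\,\alpha}$ and the constant $\La_1$, and put $b=1$ outside $\Om$. Choose $\kappa\in[0,1)$ with $\La_1^\kappa=\La$, and define
\begin{equation*}
w=\tilde d^{\,\alpha}b^{1-\kappa},\qquad A=wb^\kappa I=\tilde d^{\,\alpha}bI .
\end{equation*}
Then $w\in C^1(\Om)\cap C(\overline\Om)$ vanishes on $\pt\Om$, and \eqref{ell} holds. Since $K_1^{-1/2}\le b^{1-\kappa}\le K_1^{1/2}$, we have $[w]_{A_p}\le K$. Theorem \ref{T-low} gives $\gamma_N\le2C_0\La_1\le C\La/\sqrt K$. This completes the proof.
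\end{proof}

\section{Concluding Remarks}\label{S6}

For symmetric coefficients that degenerate on the whole boundary, the weak convergence in \cite{GYZ} for the elliptic equation improves to convergence in energy at an algebraic rate when $N\ge2$. Theorem \ref{T-Muck} gives the order of the best exponent. For weights satisfying \eqref{W}, the squared error is $O(V(1/k)^\theta)$ with $\theta=2\La/(1+\La^2)$. This exponent is optimal when $\alpha=1$, and asymptotically optimal as $\alpha\to1$.

For fixed $\alpha<1$ and $\La<1$, we obtain only the two-sided bound \eqref{main}, and the exact exponent is not determined here. The sideways transfers of flux in Lemma \ref{L-sharp} then have a cost that does not vanish. In particular, our examples do not show that the bounds of \cite{PS} are sharp for non-degenerate equations.

\end{document}
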